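# Exact Optimization of Penalized and Non-Separable Partition Scan Statistics via Stagewise Consecutive Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Partition scan statistics divide $n$ records into $t$ groups of differing risk by maximum likelihood. Pehlivanian and Neill showed how to maximize them exactly for separable exponential families, where one ordering of the records makes an optimal partitioning consecutive. They asked which spatial penalties or constraints preserve exact and efficient optimization. We answer this question for pairwise difference penalties, and we remove the separability assumption.

Without separability, a suitable ordering need not exist. We prove that each boundary between adjacent risk levels nevertheless has an ordering of its own, which can be computed from the preceding stage. This holds for all unimodal log-likelihoods, and for all concave log-likelihoods combined with a submodular penalty, such as total variation or order constraints on an arbitrary graph. The resulting algorithm optimizes the partitioning and its unknown levels jointly and exactly, using $O(n^2t)$ univariate problems and minimum cuts. In the other direction, we prove that every piecewise smooth pairwise difference penalty other than total variation makes the problem NP-hard, even for Gaussian data.

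**Keywords:** partitioning, cluster detection, total variation, submodularity, dynamic programming

## 1 Introduction

Scan statistics locate unusual groups of records by maximizing a likelihood ratio over candidate groups. Kulldorff (1997) searched circular regions, and Neill (2012) showed that, for many scores, the best of all $2^n$ subsets can be found by sorting. Pehlivanian and Neill (2023) passed from one subset to a partitioning $\{S_1,\dots,S_t\}$ with a separate risk level for each part. They treat *separable* exponential families, in which the log-likelihood of record $i$ at level $\theta$ is, up to a constant,

$$\ell_i(\theta)=x_i\theta-y_i\psi(\theta). \tag{1}$$

Here $x_i$ is a count, $y_i>0$ is a baseline, and the convex function $\psi$ is shared by all records. Their *Consecutive Partitions Property* (CPP), which builds on Chakravarty et al. (1982), says that some optimal partitioning consists of intervals in the order of the ratios $x_i/y_i$. Dynamic programming then finds it in $O(n^2t)$ time.

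This method has two restrictions. First, it ignores where the records lie, and its authors leave open the choice of penalties or constraints under which exact optimization remains efficient. Second, (1) excludes common models, including logistic models with record-specific baseline odds and negative binomial counts.

In this work we address both restrictions with one algorithm. Its dynamic program has a continuous state, the highest level used so far. We show that at every stage the value function has at most $n+1$ pieces, however many stages precede it, and that these pieces can be found exactly. We also prove a dichotomy: among piecewise smooth penalties $\sum w_{ik}\rho(|u_i-u_k|)$ on the fitted levels $u_i$, exact scanning takes polynomial time when $\rho$ is linear and is NP-hard otherwise.

The closest earlier results fall into three groups.

- **Unpenalized problems.** Speakman et al. (2016) scan for a single subset in non-separable families. For several levels and unimodal costs, Hsu et al. (1997) treat a finite list of candidate levels. Chen and Xu (2026) treat piecewise linear costs, whose breakpoints supply such a list. For curved likelihoods, the evident candidates are the maximum likelihood estimates of all $2^n$ subsets.
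- **Prescribed levels.** Total variation and submodular penalties decompose into nested cut problems when the levels are given, or when their number is unrestricted (Hochbaum, 2001; Chambolle and Darbon, 2009; Bach, 2011). We use this decomposition. The difficulty here is to choose $t$ unknown levels.
- **Order constraints on a chain.** Haiminen et al. (2008) and Hardwick and Stout (2014) compute least-squares isotonic regression with $t$ levels by merging blocks of the unrestricted fit. The latter show that this merging principle fails for absolute error.

## 2 Penalized partition scan statistics

Let $\mathcal V=\{1,\dots,n\}$ and let $\ell_i:[a,b]\to\mathbb R$ be continuous, with $a<b$. Levels are chosen from a set $\Theta$, which is either $[a,b]$ or a *grid*: a finite subset containing $a$ and $b$, whose points can be accessed by rank. For $c\in\mathbb R^n$, write $c(U)=\sum_{i\in U}c_i$.

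**Definition 1.** *Let $\omega:2^{\mathcal V}\to\mathbb R\cup\{+\infty\}$ satisfy $\omega(\emptyset)=\omega(\mathcal V)=0$ and $\omega(A\cup B)+\omega(A\cap B)\le\omega(A)+\omega(B)$. The associated* submodular penalty *is*

$$\Omega(u)=\int_{-\infty}^{\infty}\omega(\{i:u_i>z\})\,dz,\qquad u\in\mathbb R^n.$$

The main example is $\omega(U)=\sum_{i\in U,\,k\notin U}w_{ik}$ with $w_{ik}\in[0,\infty]$, for which $\Omega(u)=\sum_{i,k}w_{ik}(u_i-u_k)_+$. Symmetric weights give total variation, and $w_{ik}=\infty$ imposes $u_i\le u_k$. For instance, infinite weights directed toward the root of a spanning tree force every non-empty set $\{i:u_i>z\}$ to be connected and to contain the root. All maxima over sets below range over sets with $\omega(U)<\infty$. This family is closed under union and intersection.

A partitioning with levels $\theta_1,\dots,\theta_t$ determines a vector $u$, with $u_i=\theta_j$ for $i\in S_j$. Its score is $H(u)=\sum_i\ell_i(u_i)-\Omega(u)$. For $1\le t\le n$, we wish to compute

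$$F_t^*=\max\{H(u):u\in\Theta^n\text{ takes at most } t \text{ distinct values}\}. \tag{2}$$

The penalized log-likelihood ratio is $F_t^*-F_1^*$. Parts may share a level, so any solution can be split into exactly $t$ non-empty parts.

**Definition 2.** *A model is* unimodal *if $\omega\equiv0$ and each $\ell_i$ is nondecreasing on $[a,m_i]$ and nonincreasing on $[m_i,b]$ for some $m_i$. A model is* concave *if each $\ell_i$ is concave and $\Omega$ is any submodular penalty.*

Logistic models with offsets and log-linear negative binomial models with known dispersions have smooth, strictly concave $\ell_i$. So does any regular one-parameter exponential family whose natural parameter is shifted by $\theta$. Different records may belong to different families.

Even $F_1^*$ has no closed form in general, so we must specify the operations that we count.

**Definition 3.** *An* elementary function *has the form $\varphi(\theta)=\sum_{i\in S}\ell_i(\theta)+\alpha\theta+\beta$. A* univariate step *does one of the following:*

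- *evaluates $\varphi$, or $\varphi'$ for smooth models;*
- *finds the smallest maximizer of $\varphi$ on a closed interval;*
- *finds the smallest zero of $\varphi$, if any, on a closed interval where $\varphi$ is monotone.*

*A* cut step *returns the smallest maximizer $U$ of $c(U)-\omega(U)$ for a given $c$, together with $\omega(U)$.*

Univariate steps are the computations needed for a one-parameter maximum likelihood estimate and its likelihood interval. Each may involve up to $n$ records. A cut step is a minimum cut for graph penalties, and a submodular minimization in general (Grötschel et al., 1981). It is trivial when $\omega\equiv0$. Lemma 1 below shows that the smallest maximizer exists.

## 3 The Stagewise Consecutive Partitions Property

We first show that, without separability, CPP can fail for every ordering. Let $v(\theta)=\theta-3\log(2+e^\theta)$, which has its maximum at $0$, and let $\Theta=[-10,10]$. Take six binomial records with logit offsets:

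- $A_\pm$ have log-likelihoods $v(\theta\mp1)$, corresponding to one success in three trials;
- $B_\pm$ have log-likelihoods $v(\pm1-\theta)$, corresponding to two successes in three trials;
- $C_\pm$ have $K$ successes in $2K$ trials, and modes $\pm10$.

For $t=4$, the unique optimum groups the records by mode, as $\{C_-\},\{A_-,B_-\},\{A_+,B_+\},\{C_+\}$. For $t=2$, the optimal levels tend to $\pm10$ as $K\to\infty$. Since $v(-11)>v(9)$ and $v(-9)>v(11)$, the unique optimum for large $K$ is $\{C_-,A_-,A_+\},\{B_-,B_+,C_+\}$. If one ordering made both partitionings consecutive, the disjoint pairs $\{A_-,B_-\}$ and $\{A_+,B_+\}$ would both straddle the single boundary of the second, which is impossible.

We therefore allow each boundary its own ordering.

**Definition 4.** *A model has the* Stagewise Consecutive Partitions Property (SCPP) *if, for each $j\ge1$, there are an ordering $\pi_j$ of $\mathcal V$ and a set $\Theta_j$ of at most $n+1$ levels with the following property. Prescribe any $t>j$ and any upper levels $a<\theta_{j+1}<\dots<\theta_t$ in $\Theta$. Maximize $H$ over the lower levels $\theta_1\le\dots\le\theta_j\le\theta_{j+1}$ and over all assignments of records to levels, allowing empty parts. Then the maximum is attained with $\theta_j\in\Theta_j$ and with $S_1\cup\dots\cup S_j$ an initial segment of $\pi_j$.*

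The content of the definition is that $\pi_j$ and $\Theta_j$ do not depend on the upper levels. Our main results are as follows.

**Theorem 1.** *Every unimodal model and every concave model satisfies SCPP.*

**Theorem 2.** *The scores $F_1^*,\dots,F_t^*$, with optimal partitionings and levels, can be computed exactly within the following bounds.*

*(i) Let $\Theta=[a,b]$. Suppose the model is unimodal, or is concave with strictly concave, continuously differentiable $\ell_i$. Then $O(n^2t)$ univariate and cut steps suffice, with $O(n)$ further operations per step.*

*(ii) Let $\Theta$ be a grid of $N$ points, and let the model be concave. Then $O(n^2t\log^2N)$ arithmetic operations and evaluations of individual $\ell_i$ suffice, together with $O(nt\log^2N)$ cut steps.*

Part (ii) assumes no exact univariate solver. Its cost is polynomial in the number of bits to which the levels are resolved, whereas listing the candidate levels takes time exponential in that number.

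For the converse, fix $\rho:[0,\infty)\to[0,\infty)$ with $\rho(0)=0$. Call $\rho$ *piecewise smooth* if every compact subinterval of $(0,\infty)$ is a finite union of closed intervals on which $\rho$ is $C^2$. A jump at $0$ is allowed. This class includes the quadratic, Huber, power, truncated and Potts penalties. The *Gaussian scan with penalty $\rho$* takes as input $t$, an interval $\Theta$, and numbers $z_i$, $y_i>0$ and $w_{ik}\ge0$, all rational. It asks for the partitioning induced by a minimizer of

$$C(u)=\sum_i y_i(u_i-z_i)^2+\sum_{i<k}w_{ik}\,\rho(|u_i-u_k|) \tag{3}$$

over vectors $u\in\Theta^n$ with at most $t$ distinct values.

**Theorem 3.** *Let $\rho$ be piecewise smooth. If $\rho(s)=cs$ for a rational $c\ge0$, then the Gaussian scan with penalty $\rho$ is solvable in polynomial time. If $\rho$ is not linear, it is strongly NP-hard.*

We prove Theorems 1, 2 and 3 in §4, §5 and §7 respectively. Theorem 2 also applies to order-restricted regression.

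**Corollary 1.** *Consider minimizing $\sum_i y_i|u_i-z_i|^\gamma$ over vectors that respect a given partial order and take at most $t$ values. This takes $O(n^2t)$ univariate steps and minimum cuts for $\gamma>1$, and polynomial time for $\gamma=1$.*

*Proof.* Let $[a,b]$ be the range of the $z_i$, and encode the order by infinite weights. For $\gamma>1$, use Theorem 2(i). For $\gamma=1$, the objective is locally linear in any level that is not a data value. Such a level can be moved without loss until it meets a data value or another level. Hence Theorem 2(ii) applies with $\Theta=\{z_1,\dots,z_n\}$. □

## 4 A proof of the Stagewise Consecutive Partitions Property

For $p\le q$, define

$$\Phi(U,\theta)=\sum_{i\in U}\ell_i(\theta)-\theta\,\omega(U),\qquad \Delta_{p,q}(U)=\Phi(U,q)-\Phi(U,p),\qquad G(p,q)=\max_U\Delta_{p,q}(U).$$

Thus $G(p,q)$ is the largest gain from raising a set of records from level $p$ to level $q$. The function $G$ is continuous and $G(p,p)=0$. If $A\supseteq B$, then $\Phi(A,\cdot)-\Phi(B,\cdot)$ is elementary, and it is concave in a concave model.

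We begin with a standard comparison lemma (Topkis, 1978).

**Lemma 1.** *Let $c\ge c'$ coordinatewise. Let $A$ maximize $g=c-\omega$ and let $B$ maximize $g'=c'-\omega$. Then $A\cap B$ maximizes $g'$. In particular, $g'$ has a smallest maximizer, and it is contained in $A$. If $c_i>c_i'$ for all $i$, then $B\subseteq A$.*

*Proof.* Optimality and submodularity give

$$0\ge g(A\cup B)-g(A)\ge g(B)-g(A\cap B)\ge g'(B)-g'(A\cap B)\ge0,$$

so equality holds throughout. The case $c=c'$ shows that maximizers are closed under intersection. If $c_i>c_i'$ for all $i$, equality in the third inequality forces $B\setminus A=\emptyset$. □

For $p<q$ we fix a maximizer $U(p,q)$ of $\Delta_{p,q}$. In a concave model it is the smallest one. In a unimodal model it is

$$U(p,q)=\{i:q\le m_i\ \text{ or }\ \ell_i(q)>\ell_i(p)\}.$$

For finite $T\subseteq\Theta$, let $L(T)=\max\{H(u):u\in T^n\}$. Adding a level to $T$ cannot decrease $L(T)$. The next proposition is the nested cut decomposition mentioned in §1, in the form that we need.

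**Proposition 1.** *In a unimodal or concave model:*

*(i) If $p<q$, $p'<q'$, $p\le p'$ and $q\le q'$, then $U(p,q)\supseteq U(p',q')$.*

*(ii) For $T=\{\theta_1<\dots<\theta_k\}$,*

$$L(T)=\Phi(\mathcal V,\theta_1)+\sum_{j<k}G(\theta_j,\theta_{j+1}). \tag{4}$$

*The maximum is attained by the vector with $\{i:u_i>\theta_j\}=U(\theta_j,\theta_{j+1})$ for all $j<k$.*

*Proof.* (i) In a concave model, $\Delta_{p,q}(U)/(q-p)=c(U)-\omega(U)$, where $c_i$ is the secant slope of $\ell_i$ over $[p,q]$. These slopes are nonincreasing in both endpoints, so Lemma 1 applies.

In a unimodal model, let $i\in U(p',q')$. If $q\le m_i$, we are done. Otherwise $q'>m_i$, so $\ell_i(q')>\ell_i(p')$, which forces $p'<m_i$. Then $\ell_i(q)\ge\ell_i(q')>\ell_i(p')\ge\ell_i(p)$.

(ii) Vectors $u\in T^n$ correspond to nested sets $U_j=\{i:u_i>\theta_j\}$. When $\Omega(u)$ is finite,

$$H(u)=\Phi(\mathcal V,\theta_1)+\sum_{j<k}\Delta_{\theta_j,\theta_{j+1}}(U_j).$$

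By (i), the chosen maximizers of the separate terms are nested. □

We next prove a Monge inequality. For unimodal costs, this inequality is also the basis of the algorithms of Chen and Xu (2026).

**Proposition 2.** *In a unimodal or concave model, if $p\le p'\le q\le q'$, then*

$$G(p,q')+G(p',q)\le G(p,q)+G(p',q'). \tag{5}$$

*Proof.* In a unimodal model, $G(p,q)=\sum_i(\ell_i(q)-\ell_i(p))_+$. Put

$$\alpha_i(\theta)=\ell_i(m_i)-\ell_i(\min(\theta,m_i)),\qquad \beta_i(\theta)=\ell_i(m_i)-\ell_i(\max(\theta,m_i)).$$

Checking the three possible positions of $m_i$ relative to $p\le q$ gives

$$(\ell_i(q)-\ell_i(p))_+=\alpha_i(p)-\alpha_i(q)-\min(\alpha_i(p),\beta_i(q)).$$

The first two terms cancel in (5). The last satisfies (5) because $\alpha_i$ is nonincreasing, $\beta_i$ is nondecreasing, and the minimum of two numbers is supermodular.

Now take a concave model. The cases $p=p'$ and $q=q'$ are trivial, and the case $p'=q$ follows from $\Delta_{p,q'}=\Delta_{p,q}+\Delta_{q,q'}$. Otherwise, let $A=U(p,q')$ and $B=U(p',q)$. Submodularity of $\omega$ gives

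$$\Delta_{p',q}(A)+\Delta_{p',q}(B)\le\Delta_{p',q}(A\cup B)+\Delta_{p',q}(A\cap B). \tag{6}$$

Since $B$ maximizes $\Delta_{p',q}$, each term on the right is at least $\Delta_{p',q}(A)$. Thus the concave function $\Phi(A\cup B,\cdot)-\Phi(A,\cdot)$ has a nonnegative increment over $[p',q]$, and hence over $[p,p']$. Likewise, the concave function $\Phi(A,\cdot)-\Phi(A\cap B,\cdot)$ has a nonpositive increment over $[p',q]$, and hence over $[q,q']$. That is,

$$\Delta_{p,p'}(A)\le\Delta_{p,p'}(A\cup B),\qquad \Delta_{q,q'}(A)\le\Delta_{q,q'}(A\cap B).$$

Adding these to (6) bounds the left side of (5) by $\Delta_{p,q}(A\cup B)+\Delta_{p',q'}(A\cap B)$, which is at most the right side. □

For $q\in\Theta$, let $W_j(q)$ be the maximum of $L(T)$ over sets $T$ of at most $j$ levels with $\max T=q$. Formula (4) is unchanged when a level is repeated, so

$$W_1(q)=\Phi(\mathcal V,q),\qquad W_{j+1}(q)=\max_{p\in\Theta,\ p\le q}\{W_j(p)+G(p,q)\},\qquad F_t^*=\max_{q\in\Theta}W_t(q). \tag{7}$$

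By compactness and continuity, these maxima are attained and each $W_j$ is continuous. Call $p$ a *best predecessor* of $q$ if it attains the middle maximum, and let $p_j(q)$ be the smallest one.

The following proposition is the central step. Part (iii) prevents the number of pieces of $W_j$ from growing with $j$.

**Proposition 3.** *Fix $j\ge1$.*

*(i) The function $p_j$ is nondecreasing, and $p_j(q)<q$ for $q>a$.*

*(ii) A best predecessor of both $q$ and $q'$ is a best predecessor of every level between them.*

*(iii) For $q>a$, the sets $A_j(q)=U(p_j(q),q)$ are nonincreasing in $q$. If $A_j(q)=A_j(q')$, then $p_j(q)=p_j(q')$.*

*Proof.* For $p<p'$, inequality (5) says that

$$D(r)=W_j(p')+G(p',r)-W_j(p)-G(p,r) \tag{8}$$

is nondecreasing for $r\ge p'$. So a larger predecessor can only gain on a smaller one as $r$ increases. This proves (ii) and the monotonicity of $p_j$.

Next, let $q>a$ and let $T$ attain $W_j(q)$. If $p<q$ is the second largest element of $T\cup\{a\}$, then

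$$W_j(q)+G(q,q)\le L(T\cup\{a\})\le W_j(p)+G(p,q).$$

So $q$ is not its own smallest best predecessor, which completes (i).

The sets $A_j(q)$ are nonincreasing by (i) and Proposition 1(i). Suppose that $q<q'$ and $A_j(q)=A_j(q')=A$. Write $p=p_j(q)$ and $p'=p_j(q')$, so $p\le p'$. We claim that

$$W_{j+1}(q')\le W_{j+1}(q)+\Delta_{q,q'}(A). \tag{9}$$

*Case 1: $p'\le q$.* Here $W_{j+1}(q')=W_j(p')+\Delta_{p',q}(A)+\Delta_{q,q'}(A)$, and the first two terms sum to at most $W_{j+1}(q)$.

*Case 2: $p'>q$.* Let $T$ attain $W_j(p')$, and put $T'=T\cup\{q,q'\}$. Then $W_{j+1}(q')\le L(T')$. At most $j$ elements of $T'$ are at or below $q$, so the terms of (4) up to $q$ sum to at most $W_{j+1}(q)$. Any adjacent elements $r<r'$ of $T'\cap[q,q']$ satisfy $p\le r\le p'$ and $q\le r'\le q'$. Therefore

$$A=U(p,q)\supseteq U(r,r')\supseteq U(p',q')=A.$$

The remaining terms of (4) thus telescope to $\Delta_{q,q'}(A)$, proving (9).

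The right side of (9) equals $W_j(p)+\Delta_{p,q'}(A)$, which is at most $W_j(p)+G(p,q')$. So $p$ is a best predecessor of $q'$, and $p=p'$. □

*Proof of Theorem 1.* The sets $A_j(q)$ form a chain, which has at most $n+1$ members. Choose $\pi_j$ so that each is a final segment. By Proposition 3(iii), the set $\Theta_j=\{p_j(q):q\in\Theta,\ q>a\}$ has at most $n+1$ elements.

Given the upper levels, (4) and (7) show that it is optimal to take $\theta_j=p_j(\theta_{j+1})$. By Proposition 1(ii), the records above level $\theta_j$ can then be taken to be $A_j(\theta_{j+1})$. □

### 4.1 The separable case

For separable families, a single ordering survives the penalty. It is obtained by smoothing the counts once, independently of $t$ and $\psi$. The smoothing is the classical parametric decomposition of a submodular function (Fujishige, 1980), and the result extends the merging principle of Haiminen et al. (2008).

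**Theorem 4.** *Assume (1), and let $\Omega$ be any submodular penalty. With $O(n)$ cut steps one can compute counts $\tilde x_i$ such that, for every finite $T$, the penalized score $L(T)$ for $(x,y)$ equals the unpenalized score $L(T)$ for $(\tilde x,y)$. For every $t$, some optimal penalized partitioning is consecutive in the order of $\tilde x_i/y_i$.*

*Proof.* Let $h(\tau)=\max_U\{x(U)-\tau y(U)-\omega(U)\}$, with smallest maximizer $K(\tau)$. By Lemma 1, $K(\tau)$ decreases from $\mathcal V$ to $\emptyset$ as $\tau$ increases. Set $\tau_i=\sup\{\tau:i\in K(\tau)\}$ and $\tilde x_i=y_i\tau_i$.

The function $h$ is piecewise linear and vanishes for large $\tau$. Outside a finite set, $K(\tau)=\{i:\tau_i>\tau\}$ and $h'(\tau)=-y(K(\tau))$. Hence

$$h(\tau)=\sum_i(\tilde x_i-\tau y_i)_+,$$

and taking $\tau$ very negative gives $\tilde x(\mathcal V)=x(\mathcal V)$. For $p<q$,

$$G(p,q)=(q-p)\,h\!\left(\frac{\psi(q)-\psi(p)}{q-p}\right).$$

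Every term of (4) is therefore the same in the two problems. By continuity, $\{i:\tau_i>\tau\}$ attains $h(\tau)$ for every $\tau$. These nested sets give a consecutive optimal partitioning for any choice of levels.

Finally, the recursion in the proof of Lemma 2 below finds the $\tau_i$ with $O(n)$ cut steps. Apply it with $c_i(\tau)=x_i-\tau y_i$, starting from the sets $\mathcal V$ and $\emptyset$. Each tie is found by solving a linear equation. □

The optimal levels can thus be found by running the dynamic program of Pehlivanian and Neill (2023) on $(\tilde x,y)$, with score function $f(x,y)=\max_{\theta\in\Theta}\{x\theta-y\psi(\theta)\}$. For Gaussian data with unrestricted levels, this last problem is weighted one-dimensional $k$-means, which Chi and Lian (2026) solve in $O(n\log n)$ time.

## 5 Efficient optimization over stagewise consecutive partitionings

We now compute the functions $W_j$. Storing a value function piece by piece is familiar from changepoint detection (Rigaill, 2015). Locating breakpoints by intersecting known solutions is due to Eisner and Severance (1976).

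Assume first the hypotheses of Theorem 2(i). A *description* of $W_j$ is a division of $[a,b]$ into $O(n)$ intervals, on each of which $W_j(q)=\text{const}+\Phi(A,q)$. We require that either $A=\mathcal V$, or $A=U(p,q)$ for a fixed $p<q$ throughout the interior of the interval. The function $W_1$ has a description with one interval.

**Lemma 2.** *For fixed $e$, the step functions $p\mapsto U(p,e)$ and $q\mapsto U(e,q)$ can be found, apart from their values at the jumps, in $O(n)$ steps.*

*Proof.* In a unimodal model, each record leaves the set at most once. It does so at the smallest solution of $\ell_i(s)=\ell_i(e)$, taken in $[a,m_i]$ for the first function and in $[m_i,b]$ for the second.

In a concave model, let $s$ be the moving endpoint. Let $c_i(s)$ be the secant slope of $\ell_i$ between $s$ and $e$, with $c_i(e)=\ell_i'(e)$. Each $c_i$ is continuous and strictly decreasing. We seek the smallest maximizer $K(s)$ of $c(s)-\omega$, and start by computing it at both ends of the range.

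Suppose $K(s_0)=A$ and $K(s_1)=B$, with $s_0<s_1$. If $A=B$, then $K$ is constant in between. Otherwise, find the point $s\in[s_0,s_1]$ at which $A$ and $B$ tie, and compute $K(s)$. Because of the tie, $K(s)\ne A$.

- If $K(s)=B$, then $A$ is also a maximizer at $s$. Lemma 1 gives $K=A$ on $[s_0,s)$ and $K=B$ on $[s,s_1]$.
- Otherwise $K(s)$ lies strictly between $B$ and $A$, and we recurse on both sides.

All sets found belong to one chain, so there are $O(n)$ calls.

To find the tie, note that the strictly concave function $\varphi=\Phi(A,\cdot)-\Phi(B,\cdot)$ must have slope zero between $s$ and $e$. Compute its maximizer on $[a,b]$. If this is $e$, then $s=e$. Otherwise, solve $\varphi(s)=\varphi(e)$ on the side of the maximizer away from $e$. □

**Lemma 3.** *Given a description of $W_j$ and a level $q$, the value $p_j(q)$ can be found in $O(n)$ steps.*

*Proof.* We have $p_j(a)=a$. For $q>a$, overlay the description with the step function $p\mapsto U(p,q)$. This divides $[a,q]$ into $O(n)$ intervals, on each of which

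$$W_j(p)+G(p,q)=\text{const}+\Phi(A,p)-\Phi(B,p).$$

Here $A\supseteq B$ by Proposition 1(i), so the right side is elementary. The identity extends to the endpoints by continuity. Maximize on each interval, and take the smallest overall maximizer. □

Algorithm 1 uses these two procedures to assign a best predecessor to every level.

**Algorithm 1** Dynamic programming over stagewise consecutive partitionings

```
procedure Refine(q, q')
    p = p_j(q);  p' = p_j(q')                        # Lemma 3
    if p = p' then
        assign [q, q'] to p;  return
    if p' > q then
        r = p'
    else
        r = a zero in [q, q'] of the function D in (8)
        if p_j(r) = p then
            assign [q, r] to p and [r, q'] to p';  return
    Refine(q, r);  Refine(r, q')

# Compute the value functions
describe W_1
for j = 1, ..., t-1 do
    Refine(a, b)
    for each interval I assigned to a level p do
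        describe W_{j+1} = W_j(p) + G(p, .) on I     # Lemma 2

# Recover the solutions
for k = 1, ..., t do
    theta_k = a maximizer of W_k, found interval by interval
    for j = k-1, ..., 1 do
        theta_j = p_j(theta_{j+1})
    output W_k(theta_k) and the partitioning of Proposition 1(ii)
```

*Proof of Theorem 2(i).* We check each call, and then count the calls.

Suppose $p<p'\le q$. The function $D$ is continuous and nondecreasing on $[q,q']$, with $D(q)\le0\le D(q')$, so it has a zero. Since $U(p,r)\supseteq U(p',r)$, Lemma 2 divides $[q,q']$ into $O(n)$ intervals on which $-D$ is elementary. A zero $r$ is therefore found in $O(n)$ steps. If $p_j(r)=p$, then both $p$ and $p'$ are best predecessors of $r$. By Proposition 3(ii), every assignment made by the algorithm is correct.

In any call that recurses, $p\le p_j(r)<p'$. When $r=p'$, this follows from Proposition 3(i). When $D(r)=0$, it follows from monotonicity and the tie between $p$ and $p'$.

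Call the recursion *productive* if $p_j(r)>p$. A productive call splits the open interval $(p,p')$ at an element of $\Theta_j$. Different productive calls use different elements, so there are at most $n+1$ of them. An unproductive recursion has $r=p'$ and $p_j(r)=p$. Its left child returns immediately, and its right child either returns or is productive. There are thus $O(n)$ calls, each taking $O(n)$ steps.

The assigned predecessors are nondecreasing from left to right. By Proposition 1(i), the sets in the new description form a single decreasing chain, so they add at most $n$ breakpoints to the $O(n)$ assigned intervals. The size of the new description is therefore $O(n)$, with an absolute constant.

Each stage takes $O(n^2)$ steps. Recovering all the solutions takes $O(nt^2)$ further steps, and $t\le n$. □

*Proof of Theorem 2(ii).* By Proposition 3, $\Theta\setminus\{a\}$ splits into at most $n+1$ runs on which $A_j$ and $p_j$ are both constant. These runs, together with $W_{j+1}(a)=\Phi(\mathcal V,a)$, describe $W_{j+1}$. We find them by bisection.

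Evaluate $(p_j,A_j)$ at both ends of $\Theta\setminus\{a\}$. Given evaluated points $q_1<q_2$, stop if they are adjacent or if $A_j(q_1)=A_j(q_2)$. Otherwise, evaluate at the middle grid point $q$ and recurse. There are $O(\log N)$ rounds, each with at most $n$ evaluations.

At $q$, we need only consider predecessors $p<q$ in $[p_j(q_1),p_j(q_2)]$. For these,

$$A_j(q_1)\supseteq U(p,q)\supseteq A_j(q_2).$$

So $p\mapsto U(p,q)$ changes at most $k=|A_j(q_1)\setminus A_j(q_2)|$ times. Binary search finds the changes with $O(k\log N)$ cut steps, each prepared in $O(n)$ operations.

Suppose this range of predecessors meets $k'$ pieces of $W_j$. As in Lemma 3, the objective is then concave and elementary on each of $O(k+k')$ runs. Binary search finds its smallest maximizer on one run in $O(n\log N)$ operations.

Within a round, the numbers $k$ sum to at most $n$. The predecessor ranges overlap only at their endpoints, so the numbers $k'$ sum to $O(n)$. The two initial evaluations obey the same bounds. Each round therefore uses $O(n\log N)$ cut steps and $O(n^2\log N)$ other operations. Summing over rounds and stages gives the stated bounds, which also cover the final maximizations and backtracking. □

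## 6 Penalized multiple cluster detection

In cluster detection, the background records are held at a known null level, which we take to be $a$. We maximize $H(u)-\sum_i\ell_i(a)$ over vectors $u\in\Theta^n$ with at most $t-1$ distinct values above $a$.

**Theorem 5.** *The algorithms and bounds of Theorem 2, and the reduction of Theorem 4, also apply to multiple cluster detection.*

*Proof.* Replace $L(T)$ by $L(T\cup\{a\})$ and use $t-1$ stages. Recurrence (7) then holds with $W_1(q)=\Phi(\mathcal V,a)+G(a,q)$. The proof of Proposition 3 is unchanged, since the terms $G$ are the same and adding a level still cannot lower the score. The sets $U(a,q)$ give a description of $W_1$, which is found by Lemma 2 or by binary search. Theorem 4 holds for every set of levels, including those that contain $a$. □

When $\omega\equiv0$, we can also add a prior term $\delta_i$ for placing record $i$ in any cluster, as Speakman et al. (2016) do for one cluster. If $\ell_i$ is unimodal, then so is $\max\{0,\ell_i(\theta)-\ell_i(a)+\delta_i\}$. Theorem 2(i) applies to these truncated functions with $t-1$ levels. For quadratic losses, Yu and Jin (2026) solve a related problem that also bounds the number of retained records, a constraint that we do not treat.

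## 7 Choosing the penalty

We now prove that total variation is the only tractable penalty of the form (3). The reductions are from unweighted 3-terminal cut (Dahlhaus et al., 1994) and unweighted maximum cut (Garey et al., 1976), both of which are NP-hard. Constants may depend on the fixed function $\rho$.

*Proof of Theorem 3.* For linear $\rho$, apply Theorem 4 with $x_i=2y_iz_i$ and $\psi(\theta)=\theta^2$. The cut steps are minimum cuts, and all numbers in the smoothing and the subsequent dynamic program are rationals of polynomial length. For nonlinear $\rho$ there are two cases.

**Case 1: $\rho$ is affine on $(0,\infty)$.** Then $\rho(s)=c_0+c_1s$ for $s>0$, with $c_0>0$ and $c_1\ge0$. Take a graph with $n$ vertices, $m$ unit-weight edges and three terminals. Give the terminals $z_i=0,\delta,2\delta$ and $y_i=Y$. Give the other vertices $z_i=0$ and $y_i=1$. Let $t=3$ and $\Theta=[0,2\delta]$. Choose polynomially bounded integers $1/\delta$ and $Y$ such that

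$$2c_1\delta m+4n\delta^2<c_0,\qquad Y\delta^2/2>c_0(m+1).$$

A minimum 3-terminal cut, of size $k$, gives $C<c_0(k+1)$. Two terminals sharing a level would cost at least $Y\delta^2/2$. So an optimal partitioning separates the terminals and cuts at most $k$ edges.

**Case 2: $\rho$ is not affine on $(0,\infty)$.** For $h>0$, put

$$\kappa_k=\rho((k+1)h)-2\rho(kh)+\rho((k-1)h).$$

There are a rational $h$ and an integer $d\ge20$ with $\kappa_d\kappa_{d+1}>0$. If $\rho''$ is nonzero somewhere, take a fine mesh in an interval of strict convexity or concavity. Otherwise $\rho$ is piecewise affine with a kink, and we take $h$ small with the kink strictly between $dh$ and $(d+1)h$. Rescale so that $h=1$, and set $\kappa=\min(|\kappa_d|,|\kappa_{d+1}|)$.

Take a graph on vertices $1,\dots,M$. Let $c_v=20dv$ and $\Theta=[0,20d(M+1)]$. We call $z_i$ the position of record $i$ and $y_i$ its weight. The scales $Y$ and $Y'$ are fixed below.

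*Heavy records.* For each vertex $v$, create a *switch*: three records at $c_v$, $c_v+\frac32$ and $c_v+3$, with weights $Y$, $2Y$ and $Y$. Place an *anchor* of weight $6Y$ at every integer of $\Theta$ outside the intervals $[c_v-1,c_v+4]$. Let $t$ be the number of anchors plus $2M$.

Call a set of heavy records *good* if it is a single anchor, a single outer record of a switch, or an outer record together with its own middle record. A partitioning into good sets has exactly $t$ parts. Fitting each part by its mean gives switch $v$ the values

$$(c_v,\ c_v+2,\ c_v+2)\qquad\text{or}\qquad(c_v+1,\ c_v+1,\ c_v+3).$$

We call these states $\sigma_v=0$ and $\sigma_v=1$. The total sum of squares is $\frac32MY$.

We claim that every other partitioning of the heavy records into at most $t$ parts costs at least $Y/2$ more. Give middle records price $\frac32$ and all other heavy records price $2$. Define the *slack* of a non-empty set as its weighted sum of squares about its mean, divided by $Y$, plus $2$, minus its total price. Good sets have slack $0$. The other subsets of a switch have slack $\frac12$, $\frac52$ or $1$.

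Any remaining set splits into a left portion and a right portion without dividing any switch between them. Merging portions of weights $y,y'$ and means $\mu,\mu'$ adds $\frac{yy'}{y+y'}(\mu-\mu')^2$ to the sum of squares. This is at least the corresponding quantity for their two nearest records, which is at least $3Y$. By induction, such sets have slack at least $1$. Summing the slacks over the parts proves the claim.

*Wires.* A record is *in gap $g$ with bit $s\in\{0,1\}$* if its fitted value is $g+s$. Thus the first record of switch $v$ is in gap $c_v$ with bit $\sigma_v$. Its middle record is in gap $c_v+1$ with bit $1-\sigma_v$. A *carrier* for gap $g$ is a record of weight $Y'$ at position $g+\frac12$.

For each edge $\{v,v'\}$ with $v<v'$, form a path of records along three arithmetic progressions of gaps:

1. from $c_v$ to $c_v+10d+10$, in steps of $d+1$;
2. from $c_v+10d+10$ to $c_{v'}+9d+10$, in steps of $d$;
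3. from $c_{v'}+1$ to $c_{v'}+9d+10$, in steps of $d+1$, traversed in reverse.

The path starts at the first record of switch $v$ and ends at the middle record of switch $v'$. All its other records are new carriers. It has $20(v'-v)+18$ links, an even number. Give each link penalty weight $2$.

For a progression with step $k$, lowest gap $g$ and highest gap $g'$, add four pairs of penalty weight $1$. Join its lowest record to the anchors at $g-k$ and $g-k+1$, and its highest record to the anchors at $g'+k$ and $g'+k+1$.

These anchors exist, as do the anchors at both ends of every carrier's gap. Indeed, each required position is congruent to $10$ or $11$ modulo $d$, or lies at distance between $d-1$ and $12d$ from $c_v$ or $c_{v'}$.

Call $u$ *canonical* if the heavy records are fitted by the means of good sets and every carrier is in its own gap. All canonical vectors have the same sum of squares. A link of step $k$, with lower bit $s$ and upper bit $s'$, costs

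$$2\rho(k+s'-s)=2\rho(k)+\big(\rho(k+1)-\rho(k-1)\big)(s'-s)+\kappa_k\,\mathbb 1\{s\ne s'\}.$$

The linear terms telescope along a progression. At its lowest and highest records, with bits $s$ and $s'$, the anchor pairs contribute $\rho(k+s)+\rho(k-1+s)$ and $\rho(k-s')+\rho(k+1-s')$. These cancel the two remaining linear terms.

Up to a constant, a path therefore costs the sum of $\kappa_k$ over its links with unequal bits. Either all links prefer equal bits, or all prefer unequal bits. Since the number of links is even, all preferences can be met exactly when the end bits agree, that is, when $\sigma_v\ne\sigma_{v'}$. Otherwise one link, which we may choose freely, must be violated. Minimizing over the carrier bits gives

$$C=\text{const}+\kappa\cdot\#\{\text{edges }\{v,v'\}:\sigma_v=\sigma_{v'}\}. \tag{10}$$

*Rounding an optimum.* Let $m$ be the number of records plus the number of penalized pairs. Set $Y'=m^2$ and $Y=m^{11}$. We may assume that $m$ is large. Let $u$ minimize $C$; a minimizer exists because $\rho$ is lower semicontinuous.

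Comparison with a canonical vector gives $C(u)\le\frac32MY+O(m^3)$. By the claim, $u$ divides the heavy records into good sets, which use all $t$ levels. Each level lies within $\varepsilon=O(m^{-4})$ of the integer mean of its good set. Let $u^\circ$ be obtained by rounding $u$ to integers.

Every carrier contributes at least $Y'(\frac14-\varepsilon)$ to $C(u)$, and a carrier that rounds outside its gap contributes at least $Y'$. A canonical vector pays $Y'/4$ per carrier and only $O(m)$ in penalties. So no carrier rounds outside its gap, and $u^\circ$ is canonical.

Rounding does not increase the cost of the heavy records. It adds $O(m^3\varepsilon)$ for the carriers. It adds $O(m\varepsilon)$ in penalties, since $\rho$ is Lipschitz on $[d-2,d+3]$. Hence $C(u^\circ)<C(u)+\kappa$. By (10), the switch states, which can be read from the partitioning, form a maximum cut. All numbers in the construction are polynomially bounded. □

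The assumptions on the likelihoods in Definition 2 also cannot simply be dropped.

**Proposition 4.** *Problem (2) is NP-hard for unpenalized piecewise linear $\ell_i$ with two modes. It is also NP-hard for unimodal piecewise linear $\ell_i$ with a total variation penalty.*

*Proof.* We reduce from vertex cover on vertices $1,\dots,M$, with $\Theta=[1,M]$. Let $\lambda_v(\theta)=(1-2|\theta-v|)_+$. For the first claim, give each edge $\{v,v'\}$ one record with log-likelihood $\lambda_v+\lambda_{v'}$. For the second, give it two records with log-likelihoods $\lambda_v$ and $\lambda_{v'}$, joined with weight $3$.

Each $\lambda_v$ is $2$-Lipschitz, so in both constructions an edge contributes at most $1$. Equality holds exactly when its records all have level $v$ or all have level $v'$. Thus $F_t^*$ equals the number of edges if and only if there is a vertex cover of size at most $t$. □

## 8 Conclusions

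Exact partition scanning does not require a common ordering of the records. One ordering for each boundary is enough, and such orderings exist for every unimodal model and for every concave model with a submodular penalty. This gives exact risk partitioning and multiple cluster detection for non-separable families, with spatial smoothing or order constraints. Among piecewise smooth pairwise difference penalties, total variation is the only one for which this is possible in polynomial time, unless P = NP.

These results concern optimization. We have not studied detection power or the choice of penalty weights, and we report no experiments. Order constraints can enforce connectivity along a given rooted tree, but they do not cover a search over all connected subgraphs. Our hardness proofs use general graphs, so other penalties may be tractable on planar adjacency graphs.
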